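# THE PROJECTED NEWTON METHOD CAN NEED EXPONENTIALLY MANY ITERATIONS ON UNSTABLE LINEAR-QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected Newton method of Bertsekas on linear-quadratic problems with system $x_{i+1}=Ax_i+Bu_i$, positive definite weights, horizon $N$ and a bounded scalar control. We assume that $A$ is nonsingular and $(A,B)$ is controllable. We count the iterations needed to halve the error, in the worst case over time-varying bounds and over starting points of bounded cost. This number is bounded in $N$ if the spectral radius of $A$ is less than one, grows polynomially if it equals one, and grows exponentially if it exceeds one. The lower bounds hold for all stepsizes in $[0,1]$ that do not raise the cost above its initial value, and for a starting point whose binding constraints are already the optimal ones. We then consider the oscillator problem on which the method was originally tested, with its original weights and bounds $|u_i|\le1$. For every sufficiently small discretization step, it requires exponentially many iterations from a suitable initial state and starting point.

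## 1. Introduction

This paper concerns the problem

$$
\text{minimize } f(u)=\frac12\sum_{i=0}^{N-1}\left(x_{i+1}'Qx_{i+1}+Ru_i^2\right)\quad\text{subject to } \underline b_i\le u_i\le\bar b_i, \tag{1}
$$

where the states are generated from a given $x_0\in\mathbb R^n$ by

$$
x_{i+1}=Ax_i+Bu_i,\qquad i=0,\dots,N-1. \tag{2}
$$

The controls are scalars, infinite bounds are allowed, $Q$ is symmetric positive definite, and $R>0$. Thus $f$ is a quadratic function with Hessian $H\succeq RI$. The optimal value is denoted by $f^*$.

The projected Newton method of Bertsekas [1] has the form

$$
u^{k+1}=u^k(\alpha_k),\qquad u^k(\alpha)=[u^k-\alpha p^k]^\#,\qquad p^k=D_k\nabla f(u^k), \tag{3}
$$

where $[\cdot]^\#$ is projection on the feasible rectangle. Given a scalar $\varepsilon\ge 0$, one selects a subset $I_k$ of

$$
\left\{i\;\middle|\;u^k_i\le\underline b_i+\varepsilon\text{ and }\frac{\partial f(u^k)}{\partial u_i}>0,\ \text{ or }\ u^k_i\ge\bar b_i-\varepsilon\text{ and }\frac{\partial f(u^k)}{\partial u_i}<0\right\}. \tag{4}
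$$

In the rows and columns indexed by $I_k$, the matrix $D_k$ is diagonal with positive diagonal entries. Its remaining principal submatrix is the inverse of the corresponding submatrix of $H$. We call $\{u^k\}$ a *projected Newton sequence* if it is obtained in this way from a feasible $u^0$, with any such $I_k$ and $D_k$, and with any stepsizes satisfying

$$
0\le\alpha_k\le1,\qquad f(u^{k+1})\le f(u^0). \tag{5}
$$

The algorithm of [1, Proposition 4], in its version for two-sided bounds, is a special case, which we call the *standard algorithm*. It uses $\varepsilon>0$, a positive diagonal matrix $M$, and scalars $\beta\in(0,1)$, $\sigma\in(0,\frac12)$. The set $I_k$ is the whole of (4) with $\varepsilon$ replaced by

$$
\varepsilon_k=\min\{\varepsilon,w_k\},\qquad w_k=|u^k-[u^k-M\nabla f(u^k)]^\#|.
$$

The diagonal entries of $D_k$ on $I_k$ are $1/H_{ii}$. The stepsize is the first of $1,\beta,\beta^2,\dots$ for which $f(u^k)-f[u^k(\alpha)]\ge\sigma T_k(\alpha)$, where

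$$
T_k(\alpha)=\alpha\sum_{i\notin I_k}\frac{\partial f(u^k)}{\partial u_i}p_i^k+\sum_{i\in I_k}\frac{\partial f(u^k)}{\partial u_i}\,[u_i^k-u_i^k(\alpha)]. \tag{6}
$$

Problem (1) is the main application in [1]. The direction $p^k$ costs one Riccati recursion, and termination is finite under strict complementarity. On a discretized oscillator with up to 10,000 stages, no reported run took more than 23 iterations. This raises the question whether finite termination can be strengthened to a bound that is independent of $N$, or at least polynomial in $N$.

Later work does not appear to answer it. Gafni and Bertsekas [2] extended the method to general convex sets. Kelley and Sachs [3] obtained local convergence results for a pointwise version in optimal control, including its discretizations. For nonconvex problems, Wu and Xie [4] give complexity upper bounds for the method and for a scaled variant, and Xie and Wright [5] do so for a related Newton-CG method. The lower bounds that we know concern other algorithms. Disser and Mosis prove exponential bounds for the active set method [6] and for the Lawson–Hanson method [7] on specially constructed families. Papadopoulos and Hintermüller [8] study the growth of primal-dual active set iteration counts under mesh refinement.

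It is well known that an unstable $A$ makes $H$ ill-conditioned (see, e.g., [9]). This alone says little about a Newton method, which solves the unconstrained problem in one step. We show that it becomes decisive once a few bounds are present. Denote

$$
\Gamma_N=\Big(\sum_{i=0}^{N-1}\|A^i\|^2\Big)^{1/2},\qquad \Lambda_N=\sum_{i=0}^{N-1}\|A^i\|.
$$

*For every controllable system with nonsingular $A$ there are bounds and a starting point, independent of $N$, from which every projected Newton sequence needs at least a constant times $\Gamma_N$ iterations to halve the error.* Only $n+1$ of the bounds need be finite. They bind both at the starting point and at the solution, so a single Newton step on the initial manifold of binding constraints would solve the problem. In the other direction, $O(\Lambda_N^4)$ iterations of the standard algorithm always halve the error when the starting cost is bounded.

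The mechanism is a form of zigzagging, a phenomenon familiar from Wolfe's example [10]. It is noted in [1, §2] that a variable at its bound may be left out of $I_k$ although the Newton direction points out of the feasible set. The event is described there as infrequent, and line minimization is suggested as a remedy. In our examples it occurs at every iteration, and no choice of stepsize in (5) helps. Our results do not cover methods that may fix a variable whose partial derivative points inward, such as those of [5] and [11].

Section 2 gives conditions for slow convergence and a scalar example. Section 3 proves the general lower and upper bounds. Section 4 treats the test problem of [1], where the bounds cannot be chosen freely.

Arithmetic is exact throughout. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $|d|_H=(d'Hd)^{1/2}$. Subscripts on controls refer to time and superscripts $k$ to iterations.

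## 2. Conditions for slow convergence

We fix the system, the initial state and infinite sequences of bounds, and let $N$ vary. An infinite control sequence is identified with its first $N$ entries. We have

$$
\frac{\partial f(u)}{\partial u_i}=Ru_i+\sum_{t=i+1}^{N}(A^{t-1-i}B)'Qx_t. \tag{7}
$$

The same formula gives $(Hd)_i$ if $u$ is replaced by $d$ and $x_t$ by the response $\xi_t$ to $d$ from the zero state.

We say that $u$ *brings $x_0$ to rest* if the controls and states all vanish from some time on. In that case $f(u)$ and $\nabla f(u)$ are independent of $N$ for large $N$, apart from trailing zeros. The same is true of $Hd$ if $d$ brings the zero state to rest.

Let $J$ be a finite set of indices, $u^0$ a control sequence, and $r>0$. Denote

$$
U=\{u\mid u_j=u_j^0\ \ \forall j\in J,\ \ |u-u^0|\le r\}.
$$

For $I\subset J$, let $v^I$ minimize $f$ subject only to $u_j=u_j^0$, $j\in I$. Proper subsets of $J$ include the empty set. We use four assumptions.

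**(A)** *The sequence $u^0$ is feasible and brings $x_0$ to rest. For $j\in J$, we have $\bar b_j-\underline b_j>\varepsilon$, and $u_j^0$ equals one of its bounds. Every other coordinate is farther than $\varepsilon+r$ from both of its bounds.*

For $j\in J$ put $\tau_j=1$ if $u_j^0=\underline b_j$, and $\tau_j=-1$ otherwise.

**(B)** *There is a sequence $d$, zero outside $J$, that brings the zero state to rest and satisfies $\tau_jd_j\ge0$ for $j\in J$ and $\nabla f(u^0)'d<0$.*

**(C)** *For all large $N$ and every proper subset $I$ of $J$,*

$$
\tau_j(v^I_j-u_j^0)<0\qquad\forall j\in J\setminus I.
$$

**(D)** *There are scalars $g_N>0$ such that, for all large $N$, every proper subset $I$ of $J$, every $u\in U$ and every $\alpha\in[0,1]$, the vector $y=(1-\alpha)u+\alpha v^I$ satisfies*

$$
|y-[y]^\#|_H\ge\alpha g_N.
$$

Assumption (B) forces the algorithm to release some constraint of $J$. By (C), the projection puts that constraint back. By (D), it is expensive to do so.

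**PROPOSITION 1.** *Under* (A)–(D) *there is a scalar $c>0$ such that, for all large $N$, every projected Newton sequence starting at $u^0$ satisfies*

$$
u^k\in U,\qquad f(u^k)-f^*>\tfrac12\,[f(u^0)-f^*]\qquad\forall k\le cg_N. \tag{8}
$$

*Proof.* Let $F=f(u^0)$. For small $t>0$ the vector $u^0+td$ is feasible, and its cost is less than $F$ and independent of $N$. Hence $F-f^*\ge\gamma$ for some $\gamma>0$ independent of $N$. Decreasing $r$ preserves the assumptions, so we may assume that

$$
r\,|Hd|<|\nabla f(u^0)'d|,\qquad r\,|\nabla f(u^0)|<\gamma/2.
$$

The first inequality gives $\nabla f(u)'d<0$ on $U$. The second, with convexity, gives $f(u)>F-\gamma/2$ on $U$. It therefore suffices to prove the first part of (8).

Suppose that $u^k\in U$, and write $I=I_k$. By (A) and (4), we have $I\subset J$ and $\tau_j\,\partial f(u^k)/\partial u_j>0$ for $j\in I$. If $I=J$, this would give $\nabla f(u^k)'d\ge0$. Thus $I$ is a proper subset of $J$.

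The coordinates in $I$ are pushed outward by (3) and remain at their bounds. Outside $I$, the vector $u^k-p^k$ agrees with $v^I$. Consequently

$$
u^{k+1}=[y]^\#,\qquad y=(1-\alpha_k)u^k+\alpha_kv^I.
$$

By (C), the coordinates in $J\setminus I$ also remain at their bounds.

Since $f(v^I)\le f(u^k)\le F$, we have $f(y)\le F$. Also $f(u^{k+1})\le F$ by (5). As $f\ge0$, both $y$ and $u^{k+1}$ are within $H$-distance $\sqrt{2F}$ of the unconstrained minimum. Assumption (D) now yields

$$
\alpha_k\le 2\sqrt{2F}/g_N. \tag{9}
$$

Furthermore $R|u^k-v^I|^2\le|u^k-v^I|_H^2=2[f(u^k)-f(v^I)]\le2F$. The projection is nonexpansive, so

$$
|u^{k+1}-u^k|\le\alpha_k|v^I-u^k|\le\frac{4F}{\sqrt R\,g_N}.
$$

By induction, (8) holds with $c=r\sqrt R/(4F)$. Q.E.D.

*Example (a scalar system with two bounds).* Take $Q=R=1$, $N\ge11$, and

$$
x_{i+1}=2x_i+u_i,\qquad x_0=0,\qquad u_1\ge1,\qquad u_2\le-1,
$$

with no other constraints. Let $J=\{1,2\}$ and

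$$
u^0=(-3,1,-1,22,0,0,\dots),\qquad d=(0,1,-2,0,\dots).
$$

Then $F=325$. Whenever both constraints bind, $\nabla f(u)'d=2u_0+4$, so a constraint is released as long as $u_0<-2$.

Let $\frac12S_ix_i^2$ be the unconstrained optimal cost from time $i$ on, including the cost of $x_i$. Then $S_3\ge1$ and $S_2=1+4S_3/(1+S_3)\ge3$. There are three cases.

- For $I=\varnothing$ we have $v^I=0$.
- For $I=\{1\}$, minimization gives $x_2=1/(1+2S_2)\le\frac17$, so $v_0^I<0$ and $-\frac27<v_2^I<0$.
- For $I=\{2\}$, it gives $0<x_2<\frac12$ and $v_0^I=v_1^I=x_2/3$.

In each case (C) holds, and the response to $y-[y]^\#$ has magnitude at least $\frac57\alpha$ at time 3. Thus (9) applies with $g_N=\frac57\,2^{N-3}$, and each iteration increases $u_0$ by at most $\frac{19}{6}\alpha_k<2^{11-N}$. It follows that $u_0^k<-2$, and hence $f(u^k)>5$, for all $k\le2^{N-11}$. The feasible control $(-\frac14,1,-1,0,\dots)$ has cost $\frac{19}{16}$.

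## 3. Lower and upper bounds for time-invariant systems

In this section $(A,B)$ is controllable. We use the following standard facts [12]. The unconstrained optimal cost is $\frac12x_0'P_Nx_0$, and $P_N$ converges to a matrix $P$. This matrix is the unique symmetric solution of

$$
P=A'(Q+P)A-\tilde RK'K,\qquad \tilde R=R+B'(Q+P)B,\qquad K=B'(Q+P)A/\tilde R \tag{10}
$$

for which $A_c=A-BK$ has spectral radius less than one. Define

$$
\bar u_i=-KA_c^ix_0,\qquad \phi_0=1,\qquad \phi_t=-KA_c^{t-1}B\ \ (t\ge1),\qquad C_{ij}=\sum_{t=0}^{\min\{i,j\}}\phi_{i-t}\phi_{j-t}.
$$

We first identify the limit of the vectors $v^I$.

**PROPOSITION 2.** *Fix a finite set $I$ and values $u_j^0$, $j\in I$. As $N\to\infty$, the vector $v^I$, extended by zeros, converges in $\ell^2$ to the sequence*

$$
\bar v^I_i=\bar u_i+C_{iI}\,C_{II}^{-1}(u_I^0-\bar u_I), \tag{11}
$$

*where the subscript $I$ selects the indices in $I$.*

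*Proof.* Put $\tilde u_i=u_i+Kx_i$. Then $u_i=\bar u_i+\sum_{t\le i}\phi_{i-t}\tilde u_t$, and (10) gives

$$
x_{i+1}'(Q+P)x_{i+1}+Ru_i^2=x_i'Px_i+\tilde R\,\tilde u_i^2.
$$

The infinite horizon cost is finite exactly when $\tilde u\in\ell^2$, and it then equals $\frac12x_0'Px_0+\frac12\tilde R|\tilde u|^2$. Minimizing $|\tilde u|$ subject to $u_I=u_I^0$ yields (11).

Choose $\ell$ larger than every index in $I$. The value $f(v^I)$ is the minimum of an $\ell$-stage problem with additional terminal cost $\frac12x_\ell'P_{N-\ell}x_\ell$. It therefore converges to the infinite horizon cost of $\bar v^I$. The $N$-stage cost of $\bar v^I$ has the same limit. In $\mathbb R^N$ we have $\frac R2|\bar v^I-v^I|^2\le f(\bar v^I)-f(v^I)$, and the result follows. Q.E.D.

The next proposition shows that Assumptions (A)–(D) can be met for every controllable system with nonsingular $A$.

**PROPOSITION 3.** *Let $A$ be nonsingular, $(A,B)$ controllable, $x_0=0$ and $\varepsilon\ge0$. There exist bounds, a starting point $u^0$ and a scalar $c>0$, all independent of $N$, such that the following hold for all large $N$.*

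(a) *The solution of* (1) *satisfies strict complementarity. It has $n+1$ binding constraints, and these are the constraints binding at $u^0$.*

(b) *Every projected Newton sequence starting at $u^0$ satisfies*

$$
f(u^k)-f^*>\tfrac12\,[f(u^0)-f^*]\qquad\forall k\le c\,\Gamma_N.
$$

*The bounds may be taken all finite, or all infinite except for the $n+1$ binding ones.*

*Proof.* We begin with the direction $d$. Let $h$ be a large integer, and let $\sum_{l=0}^na_lz^{n-l}$ be the characteristic polynomial of $A^h$, with $a_0=1$. Apply the control $a_l$ at time $lh$ for $l=0,\dots,n$, and zero at all other times. By the Cayley–Hamilton theorem, the response $\xi_t$ from the zero state vanishes for $t>nh$. Set $\xi_t=0$ for $t\le0$, and define for every integer $i$

$$
\chi_i=\sum_{t>i}(A^{t-1-i}B)'Q\xi_t.
$$

We claim that, if $h$ is large, then $\chi_{i_0}\neq0$ for some $i_0$ that is not a multiple of $h$. Let

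$$
G(z)=(zI-A)^{-1}B,\qquad \Phi(z)=G(1/z)'QG(z),\qquad W(z)=\sum_{l=0}^na_lz^{-lh}.
$$

We have $\sum_t\xi_tz^{-t}=G(z)W(z)$, and $G(1/z)=\sum_{l\ge0}A^lBz^{l+1}$ for small $z$. Hence, for small $z\ne0$,

$$
\sum_i\chi_iz^{-i}=\Phi(z)W(z).
$$

If the claim failed, we would have $\Phi(\zeta z)=\Phi(z)$ for all $h$ roots of $\zeta^h=1$. But $\Phi$ is not constant. It is positive on the unit circle away from its poles, and it tends to zero at infinity because $A$ is nonsingular. A nonconstant rational function takes no value more often than its degree, so the claim holds once $h$ exceeds the degree of $\Phi$.

Note that $i_0<nh$. Choose $j_0\ge\max\{0,-i_0\}$, and put

$$
J=\{j_0,j_0+h,\dots,j_0+nh\},\qquad \ell=j_0+nh+1,\qquad i_1=j_0+i_0.
$$

Let $d_{j_0+lh}=a_l$, and let $d$ vanish outside $J$. By (7), $Hd$ vanishes from time $\ell$ on, and $(Hd)_{i_1}=\chi_{i_0}\ne0$, where $i_1\notin J$ and $0\le i_1<\ell$. Let $\tau_j$ be the sign of $d_j$, with $\tau_j=1$ if $d_j=0$.

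We next choose $u^0$ on $J$, subject to $1<\tau_ju_j^0<2$. Since $A_c$ is stable, there are $c_0>0$ and $q<1$ with $|C_{ij}|\le c_0q^{|i-j|}$. Also $C_{jj}\ge1$ and $\bar u=0$. Therefore, if $h$ was taken large enough, (11) gives, regardless of $j_0$,

$$
|\bar v_j^I|<\tfrac12\qquad\forall I\subset J,\ \ j\in J\setminus I. \tag{12}
$$

For a proper subset $I$ of $J$ consider the polynomial

$$
\bar\psi_I(z)=\sum_{j\in J\setminus I}(\bar v_j^I-u_j^0)\,z^{\ell-1-j}.
$$

Let $\lambda$ be an eigenvalue of $A$. Then $\bar\psi_I(\lambda)$ is a linear function of $u_J^0$. It is not identically zero, because for $j\in J\setminus I$ the coefficient of $u_j^0$ is $-\lambda^{\ell-1-j}\ne0$. We choose $u_J^0$ outside the finitely many subspaces on which one of these functions vanishes. Every matrix $\bar\psi_I(A)$ is then invertible.

Now choose $u^0_{i_1}$ so that $(Hd)'u^0<0$, the remaining entries before time $\ell$ being zero. Use the next $n$ controls to steer the state to zero, and set all later controls to zero. Since $x_0=0$, we have $\nabla f(u^0)'d=(Hd)'u^0<0$.

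Let $r=1$, and let $b\le\infty$ be large. For $j\in J$, take the interval of length $2b$ that starts at $u_j^0$ and extends in the direction $\tau_j$. For $i\notin J$, take the interval $[-b,b]$. By Proposition 2 we can choose $b$, independently of $N$, so that (A) holds and $|v_i^I|<b$ for all $i$, all $I\subset J$ and all large $N$. Assumption (B) holds by construction, and (C) follows from (12) and Proposition 2.

To verify (D), observe that $e=y-[y]^\#$ equals $\alpha(v_j^I-u_j^0)$ for $j\in J\setminus I$ and is zero elsewhere. Its response at time $\ell+t$ is $\alpha\psi_I(A)A^tB$, where $\psi_I$ is defined like $\bar\psi_I$ with $v^I$ in place of $\bar v^I$. By Proposition 2, $\|\psi_I(A)^{-1}\|$ is bounded for large $N$. Hence, for some $c_1>0$,

$$
|e|_H^2\ge c_1\alpha^2\sum_{t=0}^{N-\ell}|A^tB|^2 .
$$

Controllability gives $\|A^t\|^2\le c_2\sum_{l=0}^{n-1}|A^{t+l}B|^2$ for some $c_2$, so the last sum is at least $\Gamma_{N-\ell-n+2}^2/(nc_2)$. Since $\Gamma_{N+1}^2\le(1+\|A\|^2)\Gamma_N^2$, Assumption (D) holds with $g_N$ a constant multiple of $\Gamma_N$. Part (b) follows from Proposition 1.

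Finally, $v^J$ is feasible, its coordinates outside $J$ are interior, and its gradient vanishes outside $J$. Let $j\in J$ and $I=J\setminus\{j\}$. By (C), $v^I\neq v^J$, so

$$
0>f(v^I)-f(v^J)\ge\frac{\partial f(v^J)}{\partial u_j}\,(v_j^I-u_j^0).
$$

Using (C) again, we obtain $\tau_j\,\partial f(v^J)/\partial u_j>0$. Thus $v^J$ is the solution, and (a) holds. Q.E.D.

The starting point is not the zero control. However, the substitution of $u-u^0$ for $u$ turns the instance with $b=\infty$ into a tracking problem with $n+1$ sign constraints, started from the zero control.

We turn to the upper bound. Its proof is a quantitative version of the argument for [1, Proposition 2].

**PROPOSITION 4.** *Let the diagonal entries of $M$ be at least $\mu>0$, and let*

$$
L=\max\{R+\|Q\|\,|B|^2\Lambda_N^2,\ 1/\mu\}.
$$

*For any bounds, any $x_0$, any feasible $u^0$ and any $\eta\in(0,1)$, the standard algorithm reduces $f-f^*$ to at most $\eta$ times its initial value within*

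$$
1+\frac1{\sigma\beta}\left(\frac{f(u^0)-f^*}{L\varepsilon^2}+\frac{L^2}{R^2}\log\frac1\eta\right)
$$

*iterations.*

*Proof.* Young's inequality for convolutions gives $H\preceq LI$. Consider an iteration at a nonoptimal point $u$, and drop the index $k$ except in $\varepsilon_k$ and $\alpha_k$. Let $g=\nabla f(u)$, and let $E$ be the complement of $I$. For $g_i\neq0$, let $t_i$ be the distance from $u_i$ to its bound in the direction $-g_i$. Thus $t_i>\varepsilon_k$ for such $i\in E$. Put

$$
\bar\alpha=\min\{R/L,\ \varepsilon_k/|p_E|\}.
$$

Let $0<\alpha\le\bar\alpha$ and $z=u-u(\alpha)$. For $i\in E$ we have $g_iz_i\ge\alpha g_ip_i$. Indeed, if $g_ip_i>0$ the bound is not reached, and otherwise projection can only increase $g_iz_i$. Hence $g'z\ge T(\alpha)$.

Also $|z_E|^2\le\alpha^2g_E'p_E/R$, and $z_i^2\le\alpha g_iz_i/R$ for $i\in I$. So $|z|^2\le\alpha T(\alpha)/R$, and

$$
f(u)-f[u(\alpha)]\ge\Big(1-\frac{\alpha L}{2R}\Big)T(\alpha)\ge\sigma T(\alpha).
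$$

It follows that $\alpha_k\ge\beta\bar\alpha$. Since $T$ is nondecreasing, the iteration reduces the cost by at least $\sigma T(\beta\bar\alpha)$.

Strong convexity and (6) give, for $0<\alpha\le1$,

$$
f(u)-f^*\le\frac{|g_E|^2}{R}+\sum_{i\in I}\min\Big\{\frac{g_i^2}{R},|g_i|t_i\Big\},\qquad
T(\alpha)\ge\frac{\alpha|g_E|^2}{L}+\sum_{i\in I}\min\Big\{\frac{\alpha g_i^2}{L},|g_i|t_i\Big\}.
$$

Hence $T(\alpha)\ge(\alpha R/L)[f(u)-f^*]$. If $\bar\alpha=R/L$, the error is therefore multiplied by at most $1-\sigma\beta R^2/L^2$.

Otherwise $|p_E|>\varepsilon_kL/R$. This is impossible when $\varepsilon_k=w$. In that case $t_i>w$ for all $i\in E$ with $g_i\neq0$, so $\mu|g_E|\le w$ and $|p_E|\le w/(\mu R)\le wL/R$. Thus $\varepsilon_k=\varepsilon$, and

$$
T(\beta\bar\alpha)\ge\beta\bar\alpha R|p_E|^2\ge\beta L\varepsilon^2.
$$

Counting the iterations of the two kinds gives the result. Q.E.D.

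We can now answer the question of §1. Fix a controllable system with nonsingular $A$, the weights, and the parameters $\varepsilon,\beta,\sigma,\mu$. Fix $F$ at least as large as the starting cost in Proposition 3. Let $k_N$ be the largest number of iterations that the standard algorithm needs to halve $f-f^*$, over all bounds, all initial states and all feasible starting points with $f(u^0)\le F$.

Let $\rho$ be the spectral radius of $A$, and let $\nu$ be the size of the largest Jordan block belonging to an eigenvalue of modulus $\rho$. Then $\|A^i\|$ is of exact order $i^{\nu-1}\rho^i$. By Propositions 3 and 4, there are positive constants $c,\bar c$ such that for large $N$

$$
\begin{aligned}
k_N&\le\bar c&&\text{if }\rho<1,\\
cN^{\nu-1/2}\le k_N&\le\bar cN^{4\nu}&&\text{if }\rho=1,\\
cN^{\nu-1}\rho^N\le k_N&\le\bar cN^{4\nu-4}\rho^{4N}&&\text{if }\rho>1.
\end{aligned} \tag{13}
$$

Thus *$k_N$ is bounded if and only if $\rho<1$, and it is polynomially bounded if and only if $\rho\le1$.* For a sampled double integrator the lower bound is already of order $N^{3/2}$, which exceeds the number of variables. We do not know the exact exponents in (13).

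## 4. Application to the oscillator problem

The test problem of [1, §4] is (1), (2) with $-1\le u_i\le1$ and

$$
A=I+sA_0,\quad B=sB_0,\quad Q=sQ_0,\quad R=6s, \tag{14}
$$

where $s>0$ is the discretization step and

$$
A_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q_0=\begin{bmatrix}2&0\\0&1\end{bmatrix}.
$$

Here $\rho=\sqrt{1+s^2}$. For every $s>0$, Proposition 3 gives exponential growth with suitably chosen bounds. We now show that for small $s$ the original bounds suffice.

**PROPOSITION 5.** *Consider* (14) *with $-1\le u_i\le1$, $x_0=(-500,95)'$ and $0\le\varepsilon\le\frac12$. There is an $s_0>0$ such that, for each $s\in(0,s_0)$, there exist a starting point $u^0$ and a scalar $c>0$, independent of $N$, with the following property. For all large $N$, every projected Newton sequence starting at $u^0$ satisfies*

$$
f(u^k)-f^*>\tfrac12\,[f(u^0)-f^*]\qquad\forall k\le c\,(1+s^2)^{N/2}.
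$$

*Three entries of $u^0$ equal $1$, and all others have magnitude at most $0.005$.*

*Proof.* We verify (A)–(D) with $r=0.005$. Throughout, $s$ is small and $N$ is large depending on $s$. The constants implied by $O(\cdot)$ are absolute. We write $t=is$ and $\iota=\sqrt{-1}$.

In the coordinate $z_i=x_{i,2}+\iota x_{i,1}$, the system is

$$
z_{i+1}=\lambda z_i+su_i,\qquad\lambda=1+\iota s.
$$

For $t$ in a fixed bounded interval, $\lambda^{\pm i}=e^{\pm\iota t}+O(s)$. Let $m=\lfloor\pi/\arctan s\rfloor$ and $J=\{0,m,m+1\}$. Then $ms=\pi+O(s)$.

*Assumption* (A). Put $u_j^0=1$ for $j\in J$, so that $\tau_j=-1$. Let $T=10^5\pi$. Put $u_i^0=\operatorname{Re}(\zeta e^{\iota t})$ for the $\lfloor T/s\rfloor$ indices following $m+1$, where $\zeta$ is a complex number, and put $u_i^0=0$ elsewhere. The state is brought to rest if

$$
z_0+s\sum_iu_i^0\lambda^{-i-1}=0.
$$

As $s\to0$, this real-linear equation for $\zeta$ tends to $z_0+\zeta T/2=0$. Since $2|z_0|/T<0.004$, it has a solution with $|\zeta|\le0.005$ for small $s$. Thus (A) holds.

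*Assumption* (B). The number $-1$ lies in the cone spanned by $\lambda^{-m}$ and $\lambda^{-m-1}$. Hence there is a sequence $d\le0$, supported on $J$, with

$$
d_0=-1,\qquad\sum_{j\in J}d_j\lambda^{-j}=0,\qquad d_m+d_{m+1}=-1+O(s).
$$

Its response is $\xi_i=-s(\sin t,\cos t)'+O(s^2)$ for $1\le i\le m$. It is $O(s)$ at time $m+1$ and zero afterwards. On the same interval, the response to $u^0$ is $x_i=e^{tA_0}x_0+O(s)$. Therefore

$$
\frac{\nabla f(u^0)'d}{s}=-12-\int_0^\pi(\sin t,\cos t)\,Q_0\,e^{tA_0}x_0\,dt+O(s)=-12-\frac{3\pi}{2}\cdot95+O(s)<0 .
$$

*Assumption* (C). After division by $s$, equation (10) is smooth in $(s,P)$ near $s=0$. At $s=0$ it reads

$$
Q_0+A_0'P+PA_0-\tfrac16PB_0B_0'P=0.
$$

The stabilizing solution has gain $K_0=\frac16B_0'P=(k_1,k_2)$, where

$$
k_1=\sqrt{4/3}-1=0.154700\ldots,\qquad k_2=\sqrt{2k_1+1/6}=0.689976\ldots.
$$

The eigenvalues of $A_0-B_0K_0$ are $-\delta\pm\iota\omega$, with $\delta=0.34498\ldots$ and $\omega=1.01768\ldots$.

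The derivative of the equation with respect to $P$ is the Lyapunov operator of this stable matrix, and so is invertible. The implicit function theorem and the uniqueness in (10) give

$$
K=K_0+O(s),\qquad A_c=\exp\{s(A_0-B_0K_0+O(s))\}.
$$

It follows that $\phi_i=O(se^{-\delta t/2})$ for $i\ge1$. Hence $C_{jj}=1+O(s)$, and $C_{ij}=O(s)$ for $i\neq j$. Also $\bar u_i=\hat u(t)+O(s)$ uniformly in $i$, where

$$
\hat u(t)=-K_0e^{t(A_0-B_0K_0)}x_0=e^{-\delta t}(a_1\cos\omega t-a\sin\omega t),\qquad a_1=11.80\ldots,\quad a=357.4\ldots.
$$

Proposition 2 now yields

$$
v_i^I=\hat u(t)+O(s)\qquad\forall I\subset J,\ \ i\notin I. \tag{15}
$$

Since $\hat u(0)=11.80\ldots$ and $\hat u(\pi)=2.72\ldots$ both exceed $1$, Assumption (C) holds.

*Assumption* (D). Here coordinates outside $J$ may also be clipped, and we must exclude cancellation between the two groups. Fix a proper subset $I$ of $J$, $u\in U$ and $\alpha\in(0,1]$. Write $v=v^I$, $e=y-[y]^\#$, and

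$$
V_1=\sum_{j\in J}e_j\lambda^{-j},\qquad V_2=\sum_{i\notin J}e_i\lambda^{-i}.
$$

The cost of the terminal state alone gives

$$
|e|_H\ge s^{3/2}|\lambda|^{N-1}|V_1+V_2|. \tag{16}
$$

We will show that $|V_1+V_2|\ge0.02\alpha$.

For $j\in J\setminus I$ we have $e_j=\alpha(v_j-1)$, and $e_j=0$ for $j\in I$. By (15), $V_1/\alpha$ is within $O(s)$ of a nonempty partial sum of the three numbers $10.80\ldots$, $-1.72\ldots$, $-1.72\ldots$. Hence

$$
|V_1|\ge\alpha,\qquad\operatorname{Im}V_1=O(s\alpha). \tag{17}
$$

For $i\notin J$ we have $|u_i|\le0.01$. So $e_i\ne0$ only if $\alpha|v_i|>0.99$, in which case $e_i$ has the sign of $v_i$. In all cases

$$
\alpha|v_i|-1.01\le|e_i|\le\alpha|v_i|. \tag{18}
$$

Since $|\hat u(t)|<0.4$ for $t\ge20$, only indices with $t\le20$ contribute to $V_2$. For these, let $\kappa_i=-\operatorname{sgn}(v_i)\sin t$, taking $\operatorname{sgn}0=1$. Then

$$
\operatorname{Im}(e_i\lambda^{-i})=|e_i|\,(\kappa_i+O(s)).
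$$

We have $a_1/a<0.0331$ and $|\sin\omega t-\sin t|\le0.018t$. So (15) gives, for small $s$,

$$
\left|\frac{|v_i|}{a}-e^{-\delta t}\kappa_i\right|\le\eta(t):=e^{-\delta t}(0.034+0.018t). \tag{19}
$$

Note that $\eta(t)\le0.06$ and $\int_0^\infty\eta(t)\,dt\le0.25$. We distinguish two cases.

Suppose first that $\alpha a\le8$. Then $e_i\neq0$ implies $|v_i|/a>0.12$, and so $\kappa_i\ge0.06$ by (19). Hence $\operatorname{Im}V_2\ge0.05\,|V_2|$.

Suppose next that $\alpha a>8$. For $t\in[\pi/4,\pi/2]$ we have $e^{-\delta t}\sin t\ge0.53$. There (19) gives $\kappa_i=\sin t$ and $|v_i|\ge0.47a$, and (18) gives $|e_i|\ge0.34\,\alpha a$. On the other hand, if $\kappa_i<0$, then (18) and (19) give $|e_i|\le\alpha a\,\eta(t)$ and $|\kappa_i|\le0.034+0.018t\le0.4$. Comparing sums with integrals, we obtain

$$
s\operatorname{Im}V_2\ge\alpha a\left(0.34\int_{\pi/4}^{\pi/2}\sin t\,dt-0.4\cdot0.25-O(s)\right)\ge0.1\,\alpha a.
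$$

In both cases, either $|V_2|\le\alpha/2$ or $\operatorname{Im}V_2\ge0.025\alpha$. Together with (17), this yields $|V_1+V_2|\ge0.02\alpha$ for small $s$. By (16), Assumption (D) holds with

$$
g_N=0.02\,s^{3/2}(1+s^2)^{(N-1)/2},
$$

and Proposition 1 completes the proof. Q.E.D.

We have not estimated $s_0$, and the proposition makes no claim about the starting points $u_i^0\equiv0$ and $u_i^0\equiv1$ used in [1]. It is consistent with the experiments reported there. In all rows of [1, Table 1] except those with $s=0.5$, one has $Ns^2\le2.5$ and hence $(1+s^2)^{N/2}<3.5$. In the rows with $s=0.5$, every control is at a bound at the solution.

## References

[1] D. P. BERTSEKAS, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[2] E. M. GAFNI AND D. P. BERTSEKAS, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

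[3] C. T. KELLEY AND E. W. SACHS, *Solution of optimal control problems by a pointwise projected Newton method*, SIAM J. Control Optim., 33 (1995), pp. 1731–1757.

[4] H. WU AND Y. XIE, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

[5] Y. XIE AND S. J. WRIGHT, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.

[6] Y. DISSER AND N. MOSIS, *An unconditional lower bound for the active-set method on the hypercube*, arXiv:2502.18019, 2025.

[7] Y. DISSER AND N. MOSIS, *Wolfe's minimum-norm-point method generalizes the simplex method*, arXiv:2611.12680, 2026.

[8] I. P. A. PAPADOPOULOS AND M. HINTERMÜLLER, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[9] J. A. ROSSITER, B. KOUVARITAKIS AND M. J. RICE, *A numerically robust state-space approach to stable-predictive control strategies*, Automatica, 34 (1998), pp. 65–73.

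[10] P. WOLFE, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407–411.

[11] D. KIM, S. SRA AND I. S. DHILLON, *Tackling box-constrained optimization via a new projected quasi-Newton approach*, SIAM J. Sci. Comput., 32 (2010), pp. 3548–3563.

[12] B. D. O. ANDERSON AND J. B. MOORE, *Optimal Control: Linear Quadratic Methods*, Prentice-Hall, Englewood Cliffs, NJ, 1990.
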